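# The Maximal Number of Equilibria in Bayesian Regression Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many equilibria can coexist when a ridge regression learner faces an adversary who manipulates features and whose costs are known only through a prior. Consider games with $m$ features, $n\ge m+2$ instances, and at most $K$ possible adversarial costs per instance. We prove that the maximal number of regular Bayesian equilibria is exactly $4mnK-2m(m-1)+1$. For almost all data, every equilibrium is regular. For $m\ge2$ and $n\ge m+6$, we also construct games in which at least $(m-1)((n-m-5)K-1)$ equilibria attract repeated retraining. This is optimal within a factor of $2+o(1)$ as $m$ and $n/m$ grow. Both constructions use instance-specific targets and priors.

## 1. Introduction

A regression model that scores emails or loan applications changes the data on which it is used, because those who are scored adapt to it. An equilibrium is a model that remains optimal after this adaptation. If there are several equilibria, the players may fail to coordinate, and a learner who keeps retraining may reach different models from different starting points.

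For classification with *complete information*, Brückner et al. (2012) give conditions that rule this out. Großhans et al. (2013) introduce regression games with *incomplete information*. They prove existence for priors with finite means and uniqueness under sufficiently strong regularization, and they observe that several equilibria can occur otherwise. Guo et al. (2021) extend the uniqueness condition to smooth convex losses. These equilibria are also *performatively stable points* in the sense of Perdomo et al. (2020), which are hard to compute for general distribution shifts (Anagnostides et al., 2026). These results leave open how badly uniqueness can fail in a regression game.

For *finite games*, the analogous question has a long history. McKelvey & McLennan (1997) determine the maximal number of regular totally mixed equilibria by showing that an algebraic root count is attained by real equilibria. Ickstadt et al. (2026) give sharp bounds for certain non-square bimatrix games. For *polynomial costs*, Nie et al. (2022) count the complex solutions of the optimality conditions of generic games. For the degrees that occur in regression games, such generic counts are exponential in the number of features.

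Here, we determine the exact maximum for regression games with $n\ge m+2$ and finitely many costs per instance. It is at most linear in the size of the data matrix. The main difficulty is to attain it: a game has only $O(mn+nK)$ parameters, some of which must be positive, and roughly $4mnK$ complex solutions have to be made real at once. We also show that many equilibria can be stable. For the dimensions used in the experiments of Großhans et al. (2013), $m=10$ and $n=200$, the maximum with known costs is 7,821 regular equilibria, and more than 1,650 equilibria can attract retraining. These are worst-case statements over data and targets.

Our proofs borrow several ideas. Treating the norm of the model as a separate unknown is standard in regularized total least squares (Beck & Ben-Tal, 2006), and Wang et al. (2022) exploit related structure in the Stackelberg version of the game. Chu & Watterson (1993) count multivariate eigenvalues by deformation to a diagonal problem. Lemma 3 adapts the electrostatic argument of Stieltjes (Szegő, 1975, Sections 6.7–6.8). Combining solutions at separated scales is in the spirit of Viro (1984), and our genericity and index arguments parallel those of Harsanyi (1973).

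Section 2 fixes the model, and Section 3 derives the equilibrium equation. Section 4 proves the upper bound, and Section 5 constructs games that attain it. Section 6 treats retraining, and Section 7 closes with open cases.

## 2. Players, Costs, and Types

We use the model of Großhans et al. (2013). The *data* consist of a matrix $X\in\mathbb R^{n\times m}$ with rows $x_i^\top$, labels $y\in\mathbb R^n$, and adversarial targets $z\in\mathbb R^n$. The *learner* chooses $w\in\mathbb R^m$, and the *data generator* chooses a matrix $\bar X$ with rows $\bar x_i^\top$. Their costs are

$$\hat\theta_l=\sum_{i=1}^n c_{l,i}(\bar x_i^\top w-y_i)^2+\|w\|^2,\tag{1}$$

$$\hat\theta_d=\sum_{i=1}^n c_i(\bar x_i^\top w-z_i)^2+\|\bar X-X\|_F^2.\tag{2}$$

All weights are positive. The data generator knows $(c_1,\dots,c_n)$, whereas the learner minimizes expected costs under a prior on this vector.

A game has *format* $(m,n,K)$ if each $c_i$ takes at most $K$ values, called the *types* of instance $i$. Only the marginals of the prior will matter, and they may differ between instances. The case $K=1$ is that of complete information.

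We write $\gamma_i=1/c_i$ and $s=w^\top w$. The standard unit vectors are $u_1,\dots,u_m$, and $\mathbf 1$ is their sum.

## 3. Optimal Responses and Equilibrium Points

By Lemma 1 of Großhans et al. (2013), the data generator's unique optimal response to $w$ is

$$\bar x_i=x_i-\frac{x_i^\top w-z_i}{s+\gamma_i}\,w.\tag{3}$$

This is linear in $(x_i,z_i)$. We can therefore absorb a factor $\sqrt{c_{l,i}}$ into $(x_i,y_i,z_i)$ and assume $c_{l,i}=1$. With residuals $r_i=\bar x_i^\top w-y_i$, the learner's optimal response to the manipulated data is $T(w)=w-H(w)^{-1}F(w)$, where

$$H(w)=I+\sum_i\mathbb E[\bar x_i\bar x_i^\top],\qquad F(w)=w+\sum_i\mathbb E[r_i\bar x_i].\tag{4}$$

The map $T$ is the surrogate function of Großhans et al. (2013), and it performs one round of retraining. We call $F$ the *field* of the game. Bayesian equilibria correspond bijectively to zeros of $F$, and we identify the two.

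**Definition 1 (Regular and Attracting Equilibria).** *An equilibrium $w$ is* regular *if the Jacobian $F'(w)$ is nonsingular. It is* attracting *if $T'(w)=I-H(w)^{-1}F'(w)$ has spectral radius less than one.*

We need three consequences of Equation 3. First, $\bar x_i=x_i-c_i(r_i+y_i-z_i)w$, so

$$F(w)=\lambda(w)w+\sum_i\mathbb E[r_i]x_i=\big(\lambda(w)I+A(s)\big)w-g(s),\tag{5}$$

where

$$\lambda(w)=1-\sum_i\mathbb E[c_ir_i(r_i+y_i-z_i)],$$

$$A(s)=\sum_i\mathbb E\Big[\frac{\gamma_i}{s+\gamma_i}\Big]x_ix_i^\top,\qquad g(s)=\sum_i\mathbb E\Big[y_i-\frac{sz_i}{s+\gamma_i}\Big]x_i.$$

Second,

$$w^\top F(w)=s+\sum_i\mathbb E[r_i(r_i+y_i)].\tag{6}$$

Third, for one instance and one type, dropping the index,

$$\begin{aligned}r\bar x={}&\Big(\frac{z^2s}{(s+\gamma)^2}-\frac{yz}{s+\gamma}\Big)w+\Big(\frac{ww^\top}{s+\gamma}-I\Big)yx\\&+\Big(\frac{sI}{s+\gamma}+\frac{(\gamma-s)ww^\top}{(s+\gamma)^2}\Big)zx+\frac{\gamma\,x^\top w}{s+\gamma}\Big(x-\frac{x^\top w}{s+\gamma}w\Big).\end{aligned}\tag{7}$$

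Convergence of fields will always mean $C^1$ convergence on compact sets. By the inverse function theorem, each regular zero of a limit field yields a nearby regular zero of the approximating fields.

Regularity is needed for a finite count. If $n=1$, $X=0$, $y=z=2$, and $c_1=1$, every unit vector is an equilibrium. Such data are exceptional.

**Lemma 1 (Generic Regularity).** *For every finitely supported prior and almost all $(X,y,z)$, all equilibria are regular.*

*Proof.* For almost all data, $F(0)=-X^\top y\ne0$. At an equilibrium $w\ne0$, Equation 6 shows that $\mathbb E[r_i]\ne0$ for some $i$. Moving $x_i$ in a direction $v\perp w$ changes $F(w)$ at rate $\mathbb E[r_i]v$. Scaling all data changes it at rate $2(F(w)-w)=-2w$. The derivative with respect to the data is thus surjective, and the parametric transversality theorem (Guillemin & Pollack, 1974) gives the claim. □

## 4. An Upper Bound on the Number of Equilibrium Points

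Define
$$\Delta(m,N)=4mN-2m(m-1)+1.$$

We use the parameter continuation theorem (Morgan & Sommese, 1989; Sommese & Wampler, 2005, Theorem 7.1.1). For a square polynomial system that depends polynomially on a vector of complex parameters, it states that the number of nonsingular solutions is finite and attains its maximum on a dense set of parameter vectors.

**Theorem 1 (Upper Bound).** *A game of format $(m,n,K)$ has at most $\Delta(\min\{m,n\},nK)$ regular equilibria.*

*Proof.* Suppose first that $m>n$. After a small perturbation, $X$ has rank $n$ and $X^\top y\neq0$. At every equilibrium some $\mathbb E[r_i]$ is then nonzero, so $\lambda(w)w=-\sum_i\mathbb E[r_i]x_i\ne0$. Hence $w$ lies in the row space of $X$. This space is invariant under $F$, and the restriction is the field of a game with $n$ features. Regular zeros remain regular under this restriction. We may therefore assume $m\le n$.

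Replace each type of probability $\pi$ by a separate instance whose data are scaled by $\sqrt\pi$. This preserves $F$ and gives a game with known costs and $N=nK$ instances, after padding with zero instances. Consider the following system in $(w,r,s,\lambda)\in\mathbb C^{m+N+2}$, with complex parameters $(X,y,z,c)$:

$$(1+c_ks)(r_k+y_k-z_k)=x_k^\top w-z_k\quad(1\le k\le N),\tag{8}$$

$$\lambda w+X^\top r=0,\tag{9}$$

$$\lambda=1-\textstyle\sum_kc_kr_k(r_k+y_k-z_k),\tag{10}$$

$$s=w^\top w.\tag{11}$$

For real $w$ and positive costs, Equations 11, 8, and 10 successively determine $s$, $r$, and $\lambda$ with nonsingular Jacobian. Equation 9 then reads $F(w)=0$. Each regular equilibrium thus gives a nonsingular solution.

Multiplying Equation 9 by $w^\top$ and substituting Equations 8 and 10 gives $\lambda(w^\top w-s)+s+r^\top(r+y)=0$. Every solution therefore satisfies

$$s+r^\top(r+y)=0.\tag{12}$$

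Where $\lambda\ne0$, Equation 12 can replace Equation 11 without changing the solutions or their nonsingularity.

*Step 1: a solvable instance.* Let $y=z=0$. For $j\le m$, let $x_j=u_j/\sqrt j$ and $c_j=j$. For $k>m$, let $x_k=0$ and $c_k=m+k$. Call this parameter vector $q_0$, its data matrix $X_0$, and its diagonal cost matrix $C$. Equations 8 and 9 become $w_j=\sqrt j(1+js)r_j$ and $r_k\Gamma_k(s,\lambda)=0$, where

$$\Gamma_j=1+\lambda(j+j^2s)\quad(j\le m),\qquad\Gamma_k=1+(m+k)s\quad(k>m).$$

The curves $\Gamma_k=0$ with $k>m$ are pairwise disjoint. For $j\le m$ and $k>j$, the curves $\Gamma_j=0$ and $\Gamma_k=0$ meet exactly once, and transversally, because they are nonparallel lines in the coordinates $(s,1/\lambda)$. They meet at $s=-1/(j+k)$ if $k\le m$, and at $s=-1/(m+k)$ otherwise. In particular, no three curves meet. Each intersection is real and satisfies $\lambda<0\le\min\{1+c_js,1+c_ks\}$.

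If $r_1=\dots=r_m=0$, then $w=0$ and $s=0$, which forces $r=0$ and $\lambda=1$. Otherwise $\Gamma_j=0$ for some $j\le m$. In both cases $\lambda\ne0$, so we may replace Equations 10 and 11 by $\lambda=1-\sum_kc_kr_k^2$ and $s=-\sum_kr_k^2$. We classify the solutions by the support of $r$.

- The empty support gives one solution.
- A support $\{j\}$ with $j\le m$ gives $1+j(1-jr_j^2)^2=0$. This has four simple roots, each with nonreal $s$.
- A support $\{j,k\}$ with $j\le m$ and $k>j$ fixes $(s,\lambda)$ at an intersection. Then $r_k^2=(1+c_js-\lambda)/(c_k-c_j)\neq0$, and symmetrically for $r_j^2$. This gives four solutions, at each of which $(r_j,r_k)\mapsto(s,\lambda)$ is locally invertible.

In every case, $\Gamma_l\ne0$ for all $l$ outside the support. All solutions are therefore nonsingular, and their number is
$$1+4m+4\Big(\binom m2+m(N-m)\Big)=\Delta(m,N).$$

*Step 2: solutions stay bounded near $q_0$.* Suppose that parameters tend to $q_0$ while corresponding solutions diverge. If $r$ stayed bounded, then so would $s$, $\lambda$, and $w$, by Equations 12, 10, and 8 and the injectivity of $X_0$. Passing to a subsequence, we have $\|r\|\to\infty$ in the Hermitian norm, $r/\|r\|\to\hat r\ne0$, and $s$ either converges or tends to infinity.

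If $|s|\to\infty$, Equation 8 gives $w/(s\|r\|)\to\hat w$ with $X_0\hat w=C\hat r$. Thus $\hat w\ne0$, and Equation 11 gives $\hat w^\top\hat w=0$. Equation 9, divided by $\|r\|$, shows that $\hat w$ is an eigenvector of $X_0^\top C^{-1}X_0=\operatorname{diag}(j^{-2})$. It then has exactly one nonzero coordinate, which contradicts $\hat w^\top\hat w=0$.

If $s$ converges, then $w/\|r\|\to\hat w$ with $X_0\hat w=(I+sC)\hat r$ in the limit, and Equation 12 gives $\hat r^\top\hat r=0$. If $\hat w=0$, then $\hat r$ has exactly one nonzero coordinate, which is impossible. So $\hat w\ne0$, and $\lambda$ converges by Equation 9. Equation 10 now gives $\hat r^\top C\hat r=0$. The limits of Equations 8 and 9 give $\hat r_k\Gamma_k=0$ for all $k$, so $\hat r$ has at most two nonzero coordinates. Since the costs are distinct, $\hat r^\top\hat r=\hat r^\top C\hat r=0$ forces $\hat r=0$, a contradiction.

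By both steps and the implicit function theorem, the system has exactly $\Delta(m,N)$ solutions throughout a neighborhood of $q_0$. By the parameter continuation theorem, no parameter vector has more nonsingular solutions. □

## 5. Constructing Games with the Maximal Number of Equilibria

We first attain the bound with $m+2$ instances and known costs. We then add all remaining instances and types at a much smaller scale, where each added type contributes $4m$ equilibria.

The main building block is the first term of Equation 7. It depends on the data only through $\omega=z^2$ and the *ratio* $\rho=y/z$.

**Lemma 2 (Radial Fields).** *Let $\gamma_1,\dots,\gamma_\nu>0$ be distinct, and let $Q$ be a real polynomial of degree less than $2\nu$ with $Q(-\gamma_k)<0$ for all $k$. Then*

$$\frac{Q(s)}{\prod_k(s+\gamma_k)^2}=\sum_k\omega_k\Big(\frac s{(s+\gamma_k)^2}-\frac{\rho_k}{s+\gamma_k}\Big),\tag{13}$$

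*where*

$$\omega_k=\frac{-Q(-\gamma_k)}{\gamma_k\prod_{l\ne k}(\gamma_k-\gamma_l)^2}>0,\qquad\rho_k=1+\gamma_k\Big(\frac{Q'(-\gamma_k)}{Q(-\gamma_k)}+\sum_{l\ne k}\frac2{\gamma_k-\gamma_l}\Big).\tag{14}$$

*Proof.* Both sides of Equation 13 vanish at infinity. Let $Q_k=Q/\prod_{l\ne k}(s+\gamma_l)^2$. The principal parts at $-\gamma_k$ agree exactly when $Q_k(-\gamma_k)=-\omega_k\gamma_k$ and $Q_k'(-\gamma_k)=\omega_k(1-\rho_k)$. These conditions are Equation 14. □

All types of an instance share one ratio, so we need to be able to prescribe the ratios.

**Lemma 3 (Prescribed Ratios).** *Let $\rho_1,\dots,\rho_\nu\in\mathbb R$ have mean $\bar\rho\in(0,1)$. There are distinct $\gamma_k>0$ such that Equation 14 yields these ratios for $Q(s)=\kappa\prod_{i=1}^{2\nu-1}(s-i)$ and every $\kappa>0$.*

*Proof.* Order the ratios increasingly. On $0<\gamma_1<\dots<\gamma_\nu$, the required equations describe the critical points of

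$$W=\sum_k\Big((\rho_k-1)\log\gamma_k+\sum_{i=1}^{2\nu-1}\log(\gamma_k+i)\Big)-2\sum_{k<l}\log(\gamma_l-\gamma_k).$$

Let $t_k=\log\gamma_k$, with positive and negative parts $t_k^\pm$, and let $Z=-2\sum_{k<l}\log(1-\gamma_k/\gamma_l)\ge0$. We have $\log(\gamma_k+i)\ge t_k^+$, and Chebyshev's sum inequality gives $\sum_k\rho_kt_k\ge\bar\rho\sum_kt_k$. Hence

$$W\ge Z+\sum_k\big(\bar\rho t_k-(2k-1)t_k+(2\nu-1)t_k^+\big)\ge Z+\sum_k\big(\bar\rho t_k^++(1-\bar\rho)t_k^-\big).$$

The sublevel sets of $W$ are therefore compact in its open domain. A minimizer exists and is a critical point. □

The next lemma gives a field with the right number of zeros. Lemma 5 will approximate it by fields of games.

**Lemma 4 (A Limit Field).** *Let $P(s)=(s+L)\prod_{i=1}^4(s-i/4)$ and*

$$\psi(w)=\frac{3\sqrt L\,\mathbf 1^\top w}{(1+s)^2}-\frac{P(s)}{(1+s)^6}.$$

*For all sufficiently large $L$, there are $R>0$ and reciprocals $a_1,\dots,a_{m-1}$ of affine functions with positive coefficients such that the following holds. With $a_m=0$, the field $G$ with components*

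$$G_j(w)=w_j\chi_j(w),\qquad\chi_j(w)=1+R\Big(\psi(w)+a_j(s)+\sum_ka_k'(s)w_k^2\Big),\tag{15}$$

*has at least $\Delta(m,m+2)$ regular zeros, and $G'(0)$ is diagonal with distinct negative entries.*

*Proof.* We choose the parameters in order.

*The function $\psi$.* Its restriction to every coordinate axis is the same function $\psi_0(t)$. For large $L$, at the nine points with $t^2\in\{0,\frac38,\frac58,\frac78,2\}$, it has the sign of $-\prod_i(t^2-i/4)$. Moreover, $\psi_0(\sqrt L)>0$ because $P(L)<2L^5<3L(1+L)^4$. Finally, $t^2\psi_0(t)\to-1$ as $|t|\to\infty$. There are thus points $t_0<\dots<t_{10}$ at which $\psi_0$ alternates in sign. It is negative at $t_0$, at $t_4=0$, and at $t_{10}$.

*The functions $a_j$.* Choose $3\le\sigma_1<\dots<\sigma_{m-1}\le4$. For a scale $\tau>0$, let

$$s_j=\tau e^{\sigma_j},\qquad a_j(s)=\frac{\sigma_j^2}{s_j+(\sigma_j-1)s},\qquad h_j(s)=(sa_j)'=\frac{\sigma_j^2s_j}{(s_j+(\sigma_j-1)s)^2},$$

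and let $h_m=0$. The equation $sh_j=1$ has the roots $s_j/(\sigma_j-1)^2$ and $s_j$. Hence $sh_j>1$ on $(s_j/4,s_j)$, and $sh_j<1$ for $s>s_j$.

The function $V_j(s)=sa_j(s)-\log(s/\tau)$ vanishes at $s_j$. For $j<k<m$ we have $s_j>s_k/4$, so $V_j'<0<V_k'$ on $(s_j,s_k)$. It follows that $a_j-a_k$ has a simple zero $s_{jk}\in(s_j,s_k)$, and

$$sh_j(s)<1<sh_k(s)\quad\text{at }s=s_{jk}.\tag{16}$$

This is its only zero in $[0,\infty)$, because the reciprocals are affine. No three of the functions agree at a point, since $s_{jk}<s_k<s_{kl}$ for $j<k<l$. We also write $s_{kj}$ for $s_{jk}$.

*The constants $\tau$ and $R$.* We have $\chi_j(tu_j)=1+R(\psi_0(t)+h_j(t^2))$. As $\tau\to\infty$, $h_j$ tends to zero uniformly. The points $s_j/2$, $2s_j$, and $s_{jk}$ grow proportionally to $\tau$, and the values of $sh_j$ there stay fixed. Choose first $\tau$ and then $R$ large. Then $\chi_j(tu_j)$ has the sign of $\psi_0$ at $t_0,\dots,t_{10}$. For $j<m$, it also has the sign of $t^2h_j(t^2)-1$ whenever $t^2$ is one of $s_j/2$, $2s_j$, or $s_{jk}$. All these further points lie outside $[t_0,t_{10}]$.

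*The origin.* The entries of $G'(0)=\operatorname{diag}(\chi_j(0))$ are negative. They are distinct because the $a_j(0)$ are distinct.

*Zeros on the axes.* The function $\chi_j(tu_j)$ has ten sign changes in $[t_0,t_{10}]$ and tends to one as $|t|\to\infty$. On each side of this interval, it has three more sign changes if $j<m$ and one more if $j=m$. This gives 16 and 12 roots, respectively. These are the degrees of the numerators, so all roots are simple. At such a root and for $k\ne j$, row $k$ of $G'$ is $R(a_k-a_j)u_k^\top$. This is nonzero because no root has $t^2=s_{jk}$ and because $a_m=0<a_l$ for $l<m$. These zeros of $G$ are therefore regular.

*Zeros in the coordinate planes.* Let $j<k<m$. On the circle $s=s_{jk}$ in the plane spanned by $u_j$ and $u_k$, the function $\chi_j=\chi_k$ is a trigonometric polynomial of degree at most two. By Equation 16, it alternates in sign at the four points on the axes. It thus has four simple zeros, all with $w_jw_k\ne0$. At each of them, $\chi_k-\chi_j$ depends only on $s$ and has a simple zero, while $\chi_l\ne0$ for $l\ne j,k$. These zeros of $G$ are regular as well.

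In total, we have found $1+16(m-1)+12+4\binom{m-1}2=\Delta(m,m+2)$ regular zeros. □

**Lemma 5 (Base Game).** *There is a game of format $(m,m+2,1)$ with $\Delta(m,m+2)$ regular equilibria such that*

1. *$F(0)=0$, and $F'(0)$ is symmetric with distinct negative eigenvalues;*
2. *all $z_i$ are nonzero, and the ratios $y_i/z_i$ have mean in $(0,1)$.*

*Proof.* Take the field $G$ from Lemma 4. For $j<m$, use an instance with $x_j=\sqrt{Ra_j(0)}\,u_j$, $y_j=z_j=0$, and inverse cost $s_j/(\sigma_j-1)$. By Equation 7, it contributes $R(a_jw_ju_j+a_j'w_j^2w)$ to the field. It remains to produce $R\psi(w)w$ with three more instances, which we index separately by $k=1,2,3$.

Apply Lemma 2 with $Q=-RP$ and $\gamma_k=1+(k-2)\varepsilon$. This is permitted for small $\varepsilon>0$ because $P(-1)>0$. As $\varepsilon\to0$, Equation 14 gives $\omega_k\to\infty$ and $\varepsilon(\rho_1,\rho_2,\rho_3)\to(-3,0,3)$. It also gives

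$$\frac{\rho_1+\rho_2+\rho_3}3\to3+\frac{P'(-1)}{P(-1)}=3-\sum_{i=1}^4\frac4{4+i}+\frac1{L-1}=\frac{97}{210}+\frac1{L-1},\tag{17}$$

which lies in $(0,1)$ for large $L$.

Set $z_k=\sqrt{\omega_k}$, $y_k=\rho_kz_k$, and $x_k=\mu_k\mathbf 1/z_k$, where $\mu$ solves

$$\sum_k\mu_k=0,\qquad\sum_k\varepsilon\rho_k\mu_k=0,\qquad\sum_k(\gamma_k-1)\rho_k\mu_k=-3R\sqrt L.\tag{18}$$

The coefficient rows tend to $(1,1,1)$, $(-3,0,3)$, and $(3,0,3)$, which are independent. Hence $\mu$ exists and stays bounded, and $x_k\to0$.

Now sum each of the four terms of Equation 7 over the three instances.

- The first terms tend to $-RP(s)(1+s)^{-6}w$, by Equation 13.
- The second terms sum to $\sum_k\rho_k\mu_k(s+\gamma_k)^{-1}(\mathbf 1^\top w)w$. We have $(s+\gamma_k)^{-1}=(s+1)^{-1}-(\gamma_k-1)(s+1)^{-2}+O(\varepsilon^2)$ and $\rho_k\mu_k=O(1/\varepsilon)$. By Equation 18, the sum tends to $3R\sqrt L(1+s)^{-2}(\mathbf 1^\top w)w$.
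- The third terms tend to zero, because $z_kx_k=\mu_k\mathbf 1$, $\sum_k\mu_k=0$, and $\gamma_k\to1$.
- The fourth terms tend to zero, because $x_k\to0$.

Thus $F\to G$. For small $\varepsilon$, the game has at least $\Delta(m,m+2)$ regular equilibria, and by Theorem 1 it has no more. Equation 18 gives $F(0)=-X^\top y=0$ exactly. By Equation 7, $F'(0)=(1-\sum_ic_iy_iz_i)I+X^\top X$. This matrix is symmetric and tends to $G'(0)$, which proves the first property.

Finally, give the first $m-1$ instances small nonzero targets while keeping their labels at zero. This preserves everything above and gives them ratio zero. The second property now follows from Equation 17. □

**Theorem 2 (Maximal Number of Equilibria).** *For all $m,K\ge1$ and $n\ge m+2$, there is a game of format $(m,n,K)$ with exactly*
$$4mnK-2m(m-1)+1$$
*equilibria, all of them regular. No game of this format has more regular equilibria.*

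*Proof.* It suffices to construct $\Delta(m,nK)$ regular equilibria. By Lemma 1, a small perturbation then makes all equilibria regular, and Theorem 1 gives both claims.

Start from the base game, with field $F$ and $J=F'(0)$. Let $\nu=nK-m-2$. If $\nu=0$, we are done. Otherwise we add $K-1$ types to each base instance, and we add $n-m-2$ new instances with $K$ types each. The new instances have $x_i=0$ and ratio $1/2$.

Each of the $\nu$ added types inherits the ratio of its instance, and these ratios have mean in $(0,1)$. Lemma 3 provides $\gamma_k$ and $\omega_k$ for which Equation 13 represents

$$\Lambda(s)=\kappa\,\frac{\prod_{i=1}^{2\nu-1}(s-i)}{\prod_{k=1}^\nu(s+\gamma_k)^2}.$$

This function is positive on the $\nu$ intervals $(1,2),(3,4),\dots,(2\nu-1,\infty)$ and tends to zero at their ends. Fix $\kappa$ so large that it exceeds $\|J\|_2$ somewhere in each interval. For every eigenvalue $-\alpha$ of $J$, the equation $\Lambda(s)=\alpha$ then has $2\nu$ positive roots. They are simple, since the equation has degree $2\nu$.

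Consider the field $v\mapsto Jv+\Lambda(\|v\|^2)v$. It has $4\nu$ nonzero zeros on each of the $m$ eigenlines of $J$. They are regular because the roots are simple and the eigenvalues are distinct. The origin is also a regular zero, since $\Lambda(0)<0$.

For small $\delta>0$, give each new instance the target $z_i=\delta(\sum_k\omega_k)^{1/2}$, where the sum runs over its types, and the label $z_i/2$. Give the added type $k$ of any instance $i$ the inverse cost $\delta^2\gamma_k$ and the probability $\delta^2\omega_k/z_i^2$. For a new instance, these probabilities sum to one. For a base instance, the original type keeps the remaining probability $1-O(\delta^2)$. Let the costs of different instances be independent.

By Equations 7 and 13, the resulting field is

$$F_\delta(w)=F(w)+\Lambda(s/\delta^2)\,w+\delta^2E_\delta(w).$$

Here $E_\delta$ is a linear combination, with coefficients independent of $\delta$, of two kinds of terms. The first are the contributions of the original types. The second are the last three terms of Equation 7 for the added types of the base instances. Inspection of Equation 7 shows that, as $\delta\to0$, $E_\delta$ is $C^1$-bounded on compact subsets of $\mathbb R^m\setminus\{0\}$, and $v\mapsto E_\delta(\delta v)$ is $C^1$-bounded on compact subsets of $\mathbb R^m$. Since $\Lambda$ is rational and vanishes at infinity, and $F(0)=0$, we obtain

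$$F_\delta\to F\ \text{ on }\mathbb R^m\setminus\{0\},\qquad\delta^{-1}F_\delta(\delta v)\to Jv+\Lambda(\|v\|^2)v\ \text{ on }\mathbb R^m.$$

The first limit gives $\Delta(m,m+2)-1$ regular equilibria bounded away from the origin. The second gives $4m\nu+1$ regular equilibria of norm $O(\delta)$. Their total is $\Delta(m,nK)$. □

## 6. Equilibrium Points That Attract Retraining

Theorem 2 does not exclude that almost all of these equilibria are unstable. We now show that the number of attracting equilibria can be of the same order. The first step is a device that slows retraining in the radial direction while hardly changing the field.

**Lemma 6 (Stabilization).** *Suppose that a game has $p$ nonzero equilibria with $\det F'(w)>0$ and $0<\lambda(w)<2$. Adding two suitable instances with known costs yields a game with at least $p$ attracting equilibria.*

*Proof.* Apply Lemma 2 with $(\gamma_1,\gamma_2)=(1,1+\varepsilon)$ and $Q=-\varepsilon$, so that $\omega_k=1/(\gamma_k\varepsilon)$. Add two instances with these inverse costs and with $x_k=0$, $z_k=\sqrt{\omega_k}$, and $y_k=\rho_kz_k$. As $\varepsilon\to0$, the new field $F_\varepsilon$ tends to $F$. The matrix $H$ changes to

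$$H_\varepsilon=H+\sum_{k=1}^2\frac{\omega_k}{(s+\gamma_k)^2}\,ww^\top,$$

where the coefficient of $ww^\top$ tends to infinity.

Let $w$ be one of the given equilibria, and let $w_\varepsilon\to w$ be the corresponding zero of $F_\varepsilon$. Let the columns of $U$ be an orthonormal basis of $w^\perp$. Then $H_\varepsilon(w_\varepsilon)^{-1}\to U(U^\top HU)^{-1}U^\top$. Hence one eigenvalue of $H_\varepsilon^{-1}F_\varepsilon'$ at $w_\varepsilon$ tends to zero, and the others tend to those of $(U^\top HU)^{-1}U^\top F'U$. Equations 3 and 5 give

$$U^\top HU=U^\top(I+X^\top X)U,\qquad U^\top F'U=U^\top(\lambda(w)I+A(s))U.$$

Since $0\preceq A(s)\preceq X^\top X$ and $0<\lambda(w)<2$, these $m-1$ limits lie in $(0,2)$.

The remaining eigenvalue is simple for small $\varepsilon$, and hence real. It is positive because both $\det(H_\varepsilon^{-1}F_\varepsilon')$ and the product of the other eigenvalues are positive. All eigenvalues thus lie at distance less than one from $1$, so $w_\varepsilon$ is attracting. □

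**Theorem 3 (Number of Attracting Equilibria).** *Let $m\ge2$, $n\ge m+6$, and $K\ge1$. The maximal number $S$ of attracting equilibria in a game of format $(m,n,K)$ satisfies*

$$(m-1)\big((n-m-5)K-1\big)\;\le\;S\;\le\;2mnK-m(m-1)+1.$$

*Proof.* Attracting equilibria persist under small perturbations, so for the upper bound we may assume that all equilibria are regular. Equation 6 gives $w^\top F(w)\ge s-\|y\|^2/4$. The Brouwer degree of $F$ on a large ball is therefore one, which means that the signs of $\det F'$ at the equilibria sum to one. Attracting equilibria have positive sign, and Theorem 1 gives $S\le(\Delta(m,nK)+1)/2$.

For the lower bound, let $n'$ be the largest even number not exceeding $n-m-4$, and let $M=n'K$. Define

$$\varphi(s)=\kappa\,\frac{\prod_{i=1}^{M-1}(s-i)}{\prod_{l=1}^M(s+l)}.$$

Its residues alternate in sign. Grouping them into sets of $K$ residues of equal sign gives

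$$\varphi(s)=\sum_{i=1}^{n'}\mu_i\,\mathbb E\Big[\frac{\gamma_i}{s+\gamma_i}\Big]$$

for real numbers $\mu_i$ and positive random variables $\gamma_i$ with $K$ values each.

*Step 1: an auxiliary system.* Let $A_0=\operatorname{diag}(1,\dots,m)$ and $v(\lambda)=(\lambda I+A_0)^{-1}\mathbf 1$. By partial fractions, there is $\ell\in\mathbb R^m$ with

$$\ell^\top v(\lambda)=\frac{\prod_{i=1}^{m-1}(\lambda-i/m)}{\prod_{j=1}^m(\lambda+j)}.$$

Put $\zeta(w)=\ell^\top w/((s+1)(s+2))$, and consider the following system in $(w,\lambda)$:

$$(\lambda I+A_0)w-\varphi(s)\mathbf 1=0,\qquad\zeta(w)=0.\tag{19}$$

For $\lambda>0$ and $w\ne0$, substituting $w=\varphi(s)v(\lambda)$ reduces it to the triangular system

$$\ell^\top v(\lambda)=0,\qquad\varphi(s)/\sqrt s=\pm1/\|v(\lambda)\|.$$

Fix $\kappa$ large. For each $\lambda=i/m$ and each sign, the second equation has a simple root near each of $1,\dots,M-1$. System 19 thus has $2(m-1)(M-1)$ nonsingular solutions with $0<\lambda<1$ and $w\ne0$.

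*Step 2: the first equation.* Take $n'$ instances with $x_i=\eta\mathbf 1$, $y_i=z_i=\mu_i/\eta$, and the random inverse costs $\gamma_i$. Take $m$ more instances with $x_j=\sqrt j\,u_j$, $y_j=z_j=0$, and cost $\eta$. In Equation 5, this game has $g(s)=\varphi(s)\mathbf 1$, and $A(s)\to A_0$ as $\eta\to0$. Fix $\eta>0$ so small that the solutions from Step 1 persist when $A(s)$ replaces $A_0$. Let $F_0$ be the field of this game and $\lambda_0$ its scalar function in Equation 5.

*Step 3: the second equation.* For $b\ne0$, let $F_b(w)=F_0(w)+b\zeta(w)w$. Its zeros correspond bijectively to the solutions of

$$(\lambda I+A(s))w-\varphi(s)\mathbf 1=0,\qquad\zeta(w)-\frac{\lambda-\lambda_0(w)}b=0.\tag{20}$$

For large $|b|$, the solutions from Step 2 persist. At each of them, the sign of the Jacobian determinant of System 20 does not depend on $b$. Eliminating $\lambda$ by a Schur complement shows that this determinant equals $-b^{-1}\det F_b'$. Reversing the sign of $b$ therefore reverses the sign of $\det F_b'$ at every one of these solutions. We can thus fix $b$ so that at least $(m-1)(M-1)$ of them have $\det F_b'>0$.

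Add two instances with label $b/\varepsilon$ and target zero. The first has features $\varepsilon\ell$ and inverse cost $1$, and the second has features $-\varepsilon\ell$ and inverse cost $2$. In Equation 5, they add $b\zeta(w)+O(\varepsilon^2)$ to $\lambda_0$, add $O(\varepsilon^2)$ to $A$, and leave $g$ unchanged. The field hence tends to $F_b$ as $\varepsilon\to0$.

For small $\varepsilon$, Lemma 6 applies with $p=(m-1)(M-1)$. The final game has $n'+m+4\le n$ instances and can be padded with a zero instance. Since $M\ge(n-m-5)K$, the lower bound follows. □

## 7. Conclusion

Großhans et al. (2013) and Guo et al. (2021) give conditions under which a Bayesian regression game has one equilibrium. We have determined what can be guaranteed without such conditions. With $n\ge m+2$ instances and at most $K$ types each, the best possible bound on the number of regular equilibria is $4mnK-2m(m-1)+1$. As $m$ and $n/m$ grow, the maximal number of attracting equilibria lies asymptotically between one quarter and one half of this number.

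Three cases remain open. We have not shown that Theorem 1 is sharp for $n\le m+1$. Theorem 3 leaves an asymptotic factor of two. Finally, our examples use nonzero targets and parameters of widely different magnitudes, so smaller bounds may hold for $z=0$ or for typical data.
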